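# How Many Questions per Categorical Value Does Always-Correct Interactive Search Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interactive search finds a user's favorite tuple through pairwise comparisons. If the utility is additive and the $d$ categorical attributes have $S$ values in total, there are only $S$ unknown categorical weights. We ask whether $O(S)$ questions suffice when $d$ is fixed and the answer must always be correct. For every $d\ge3$ they do not: some datasets require $S(\log S)^{(d-2)/(d-1)-o(1)}$ questions in expectation.**

**With price as the only numerical attribute, this bound survives three relaxations: the weights are known to lie in $[0,1]$ in units of price, a fixed additive loss $\rho\in(0,1]$ is tolerated, and displayed prices may be adjusted. Under these relaxations the exponent is exact. The worst-case number of questions is $\Theta(S)$ for $d=2$ and $S(\log S)^{(d-2)/(d-1)+o(1)}$ for $d\ge3$, attained by deterministic algorithms. In the same setting, $O(S\log\log S)$ questions suffice if the algorithm may fail with probability $1/S$. For exact search with unadjusted prices, we prove only the lower bound.**

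***Index Terms*—interactive search, categorical attribute, question complexity**

## I. Introduction

A catalog can be much larger than the number of brands, colors and other categorical values that describe it. If a user's utility is a sum of one weight per value, answers about some tuples carry information about others.

Table I: Four laptops with the same price

| Laptop | Brand | Color |
|---|---|---|
| $p_1$ | Dell | Silver |
| $p_2$ | Dell | Black |
| $p_3$ | Asus | Silver |
| $p_4$ | Asus | Black |

Suppose that Bob is choosing from Table I. His utility $f$ satisfies $f(p_4)=f(p_2)+f(p_3)-f(p_1)$, so rough estimates for three laptops give a rough estimate for the fourth. In a sparse catalog, however, all such identities may be long, and errors accumulate along them.

Wang, Wong and Xie [1] introduced *Interactive Search with Mixed Attributes (ISM)*, in which a system must determine the favorite tuple from pairwise comparisons. Their algorithms discard a tuple only when the answers prove that it is not the favorite. With $S$ categorical values in total, $\Omega(S)$ questions may be necessary. We study the following question.

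> *For a fixed number of categorical attributes, is a constant number of questions per value enough?*

The answer is no, already for three attributes. The obstacle is precision. To be certain about tuples that it has never shown, a system must learn some weights very accurately.

To quantify this cost, we allow *priced questions*, such as "would you take the Asus if it were \$50 cheaper?" The numerical attribute then serves as a ruler for the categorical ones, as it does in the relational graph of [1]. With this ruler, bounded weights and a fixed tolerance, three attributes cost $(\log S)^{1/2+o(1)}$ questions per value, four cost $(\log S)^{2/3+o(1)}$, and so on.

**Contributions.** Let the number $d$ of categorical attributes be fixed, and put $\gamma=\frac{d-2}{d-1}$.

- For $d\ge3$, every always-correct algorithm needs $S(\log S)^{\gamma-o(1)}$ expected questions on some dataset. This holds for ISM itself and in the relaxed setting with priced questions, bounded weights and a fixed tolerance. To our knowledge, it is the first lower bound superlinear in $S$ for purely categorical data with fixed $d$.
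- In the relaxed setting with $d=2$, algorithm *Contract* asks $O(S)$ questions, which is optimal.
- In the relaxed setting with $d\ge3$, algorithm *Coarse-Fine* asks $O(S(\log S)^{\gamma+\delta})$ questions for any fixed $\delta>0$, matching the exponent of the lower bound.
- In the relaxed setting, permitting failure probability $1/S$ lowers the cost to $O(S\log\log S)$.

Section II reviews earlier work. Section III defines the problem and states the lower bound. Sections IV and V treat $d=2$ and $d\ge3$, and Section VI concludes. Appendix A covers algorithms that may fail, and Appendix B contains the proofs.

## II. Related Work

**Interactive search.** Nanongkai et al. [2] minimized regret by displaying artificial tuples, and Xie et al. [3] did so with real tuples. Priced questions lie between these models, since the categorical combinations are real and only a price is changed.

For categorical data with cardinalities $s_1,\dots,s_d$, [1] states upper and lower bounds of order $s_1+\prod_{i\ge2}s_i^2$. Its hard dataset gives each categorical combination its own value of the first attribute. Thus $s_1$ is already of the order of the product, and the construction yields $\Omega(S)$ in terms of $S=\sum_i s_i$.

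**Optimization by comparisons.** The inference technique of Kane et al. [4] was adapted to approximate search by Zhang et al. [5] and to exact optimization by Cohen-Addad et al. [6]. Theorem 1.1 of [6] finds the best of $n$ subsets of an $S$-element set with $O(S\log^2S\log n)$ expected comparisons. For purely categorical ISM with fixed $d$, this is $O(S\log^3S)$. Our lower bound shows that a power of $\log S$ is unavoidable for $d\ge3$.

**Well-conditioned spanning sets.** In our relaxed setting, accurately measuring a barycentric spanner [7] gives an $O(S\log S)$ algorithm. We improve this for every fixed $d$, using such spanners only in a smaller space. Appendix A is a short application of volumetric spanners [8], [9].

**Sources of techniques.** *Contract* adapts the clustering used for graph spanners by Elkin and Peleg [10]. Reducing sparse relations modulo a random set of coordinates comes from the study of local codes [11]–[13]. In particular, Iceland and Samorodnitsky [13] reach the same sampling threshold as our Lemma 4 when every coordinate has many disjoint relations. We need arbitrary datasets and derivations of bounded length, and our treatment of frequent patterns resembles the decomposition in [14]. The lower bound uses Erdős's deletion method [15] and a vector that decays along a tree, as in [16]. Here that vector must also vanish on a set chosen by the algorithm.

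## III. Problem Definition

### A. Terminologies

A dataset $\mathcal D$ has $n$ tuples with $d\ge2$ categorical attributes. Let $V$ be the disjoint union of their value sets, and let $S=|V|$. The categorical part of a tuple $p$ is its incidence vector $\chi_p\in\{0,1\}^V$.

Each tuple also has one known numerical value $p_{num}$, the money saved relative to a fixed price. As in [1], the utility is additive:
$$f(p)=g\cdot\chi_p+p_{num}.$$
We assume that the unknown vector $g$ lies in $[0,1]^V$. In other words, a bound on the worth of any categorical value is known and serves as the unit of money.

A *priced question* $(p,q,t)$, with $p,q\in\mathcal D$ and $t\in\mathbb R$, asks whether $f(p)>f(q)+t$. It is *plain* if $t=0$. Logarithms are binary, constants may depend on $d$, and we count only questions, not computation.

Fix $p_0\in\mathcal D$. Subtracting $g\cdot\chi_{p_0}$ from every weight of the first attribute gives a linear functional $h$ on $\mathbb R^V$ with
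$$h(\chi_p)=g\cdot(\chi_p-\chi_{p_0})\in[-d,d].$$

**Lemma 1.** For $0<\eta\le1$, we can *measure* $h(\chi_p)$ within $\eta$ using $\lceil\log(d/\eta)\rceil$ priced questions.

### B. The Problem and a Lower Bound

An algorithm is *always correct with tolerance $\rho$* if, for every $g$ and every outcome of its random choices, the tuple $p$ it returns satisfies $f(p)\ge\max_q f(q)-\rho$.

**Problem 1.** Determine $Q_d(S,\rho)$, the least number of priced questions with which an always-correct algorithm can handle every dataset with at most $S$ values. The cost is taken in expectation over the algorithm's choices and in the worst case over $g$.

ISM permits only plain questions and requires $\rho=0$, so lower bounds for Problem 1 apply to it.

**Theorem 1.** Fix $d\ge3$. For all large $S$, there is a dataset with at most $S$ values, equal prices, and
$$n=\Theta\!\left(S\left(\frac{\log S}{(\log\log S)^3}\right)^{\gamma}\right)$$
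tuples on which every always-correct algorithm with tolerance $\rho\le1$ asks $\Omega(n)$ priced questions in expectation for some $g$.

On this dataset, no sound pruning rule beats an ordinary tournament by more than a constant factor.

The exponent arises as follows, up to factors polynomial in $\log\log S$. Take a random dataset with about $\Delta S$ tuples. With that many questions, an algorithm can find near-ties involving only about $\Delta S/\log S$ values. If these values number fewer than $S\Delta^{-1/(d-2)}$, we can raise an unseen tuple while keeping them fixed and barely changing any other tuple. The two quantities meet at $\Delta=(\log S)^\gamma$.

Our algorithms estimate every $h(\chi_p)$ within $\rho/2$ and return the tuple that maximizes its estimate plus $p_{num}$. This tuple meets tolerance $\rho$.

## IV. Two Categorical Attributes

Algorithm *Contract* views the dataset as a graph and repeatedly shrinks it. Later levels need more accurate measurements, but far fewer of them.

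### A. Information Maintenance

Let $G_0$ be the graph on $V_0=V$ whose edges are the categorical parts of the tuples. Let $z_v$ be the unit vector of $v$ if $v$ belongs to the first attribute, and its negative otherwise. The *value* of an oriented pair $(u,v)$ is $h(z_u-z_v)$. Values add along walks, and Lemma 1 measures the value of any edge of $G_0$.

We build simple graphs $G_i$ on sets $V_i\subseteq V$. Each edge stores a *route*, which is a walk in $G_0$ between its endpoints. An edge of $G_0$ is its own route. While $V_i\neq\emptyset$, we do the following.

1. Call a vertex *busy* if its degree in $G_i$ is at least 9. Let $V_{i+1}$ be a maximal set of busy vertices with pairwise disjoint closed neighborhoods.
2. For each busy $u$, choose a path of at most two edges in $G_i$ to some $c(u)\in V_{i+1}$. It exists by maximality.
3. *Mark* the edges of these paths and all edges with a non-busy endpoint.
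4. For each unmarked edge $uv$ with $c(u)\ne c(v)$, add $c(u)c(v)$ to $G_{i+1}$ unless it is already present. Its route concatenates the routes along $c(u),\dots,u,v,\dots,c(v)$.

**Lemma 2.** We have $|V_i|\le S/10^i$. The graph $G_i$ has at most $8|V_i|$ marked edges, and its routes have length at most $5^i$. The value of each edge of $G_i$ is a signed sum of the values of at most four marked edges of $G_i$ and at most one edge of $G_{i+1}$.

### B. Tuple Selection

For every marked edge of $G_i$, we measure each tuple on its route within $\rho/(16\cdot10^i)$. We then estimate all edge values by Lemma 2, working from the last level back to $G_0$.

### C. Analysis

**Theorem 2.** For $d=2$ and $0<\rho\le1$, *Contract* is always correct with tolerance $\rho$ and asks $O(S\log(2/\rho))$ priced questions.

**Corollary 1.** For fixed $\rho\in(0,1]$, we have $Q_2(S,\rho)=\Theta(S)$.

## V. Three or More Categorical Attributes

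Algorithm *Coarse-Fine* writes each tuple as a sum of two parts. The first is a short combination of tuples that we measure coarsely. The second may be long, but it uses a smaller collection of tuples that we measure finely.

### A. Preliminaries

For a set $R$ of vectors, let $\Sigma_C(R)$ consist of all signed sums of at most $C$ members of $R$. Repetitions and the empty sum are allowed. The next lemma is the main structural step.

**Lemma 3.** For integers $m\ge2$ and $A\ge0$, there is a constant $C=C(m,A)$ with the following property. Let $k>0$ and $K\ge1$ be real, and let $a_1,\dots,a_m$ be nonnegative integers with sum at most $A$. Let $X_1,\dots,X_m$ be finite subsets of a real vector space with $|X_i|\le kK^{a_i}$. Suppose that
$$N\ \ge\ kK^{\,3m+\sum_{i\ne j}a_i}\qquad\text{for every }j\in\{1,\dots,m\}.\tag{1}$$
Then, for every $E\subseteq X_1+\dots+X_m$ with $|E|\le N$, there are a set $R\subseteq E$ and a subspace $W$ such that
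$$|R|\le CN/K,\qquad \dim W\le Ck,\qquad E\subseteq W+\Sigma_C(R).$$

### B. Information Maintenance

Fix an integer $a\ge1$ and put $\lambda=3d+(d-2)a$.

**Lemma 4.** There is $C=C(d,a)\ge1$ such that every set $E\subseteq\{\chi_p:p\in\mathcal D\}$ with $\Delta=|E|/S\ge1$ has subsets $R$ and $F$ satisfying the following.

- $|R|\le CS\Delta^{1-1/\lambda}$ and $|F|\le CS\Delta^{-a/\lambda}$.
- Each $x\in E$ equals $\sigma_x+\tau_x$, where $\sigma_x\in\Sigma_C(R)$ and $\tau_x$ is a linear combination of $F$ whose coefficients have absolute sum at most $CS$.

Put $E_0=\{\chi_p:p\in\mathcal D\}$ and $\Lambda=\max\{(\log S)^\gamma,(2C)^{2\lambda}\}$. While $|E_j|>\Lambda S$, we apply Lemma 4 to $E_j$, set $E_{j+1}=R$ and $F_j=F$, and store the representations. Let $E_J$ be the last set.

### C. Tuple Selection

The tuples to be measured depend only on the dataset.

**Algorithm 1: *Coarse-Fine***

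1. Build $E_0,\dots,E_J$ and $F_0,\dots,F_{J-1}$.
2. Measure every member of $E_J$ within $\eta=\rho/(4C^J)$.
3. Measure every member of every $F_j$ within $\xi=\rho/(4(J+1)C^JS)$.
4. For $j=J-1,\dots,0$, estimate $h$ on $E_j$ from the stored representations.
5. Return the tuple with the largest estimated utility.

### D. Analysis

**Theorem 3.** Fix $d\ge3$, $\rho\in(0,1]$ and $\delta>0$. For a sufficiently large constant $a$, *Coarse-Fine* is always correct with tolerance $\rho$ and asks $O(S(\log S)^{\gamma+\delta})$ priced questions.

Theorems 1 and 3 together determine the exponent.

**Corollary 2.** For fixed $d\ge3$ and $\rho\in(0,1]$,
$$Q_d(S,\rho)=S(\log S)^{\frac{d-2}{d-1}+o(1)}.$$

*Remark (real tuples).* Suppose that each categorical combination in $\mathcal D$ is offered with exactly the numerical values $0,S^{-2},2S^{-2},\dots,d$. For fixed $\rho$ and large $S$, all accuracies used above exceed $S^{-2}$, so the measurements can be made by plain questions on this grid. Conversely, a plain question on such a dataset is a priced question on its combinations. Hence Corollaries 1 and 2 also give the worst-case number of *plain* questions for this class of mixed datasets.

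## VI. Conclusion

With three or more categorical attributes, always-correct search cannot be done with a constant number of questions per value. For priced questions, bounded weights and a fixed tolerance, the optimal exponent of $\log S$ is $(d-2)/(d-1)$.

We have not determined the exponent for exact search with plain questions. For purely categorical data and fixed $d\ge3$, it lies between $(d-2)/(d-1)$ and $3$, by Theorem 1 and [6].

## References

[1] W. Wang, R. C.-W. Wong, and M. Xie, "Interactive search with mixed attributes," in *ICDE*, 2023.

[2] D. Nanongkai, A. Lall, A. Das Sarma, and K. Makino, "Interactive regret minimization," in *SIGMOD*, 2012.

[3] M. Xie, R. C.-W. Wong, and A. Lall, "Strongly truthful interactive regret minimization," in *SIGMOD*, 2019.

[4] D. M. Kane, S. Lovett, S. Moran, and J. Zhang, "Active classification with comparison queries," in *FOCS*, 2017.

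[5] G. Zhang, N. Tatti, and A. Gionis, "Finding favourite tuples on data streams with provably few comparisons," in *KDD*, 2023.

[6] V. Cohen-Addad et al., "Combinatorial optimization using comparison oracles," arXiv:2511.15142.

[7] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[8] E. Hazan and Z. Karnin, "Volumetric spanners: an efficient exploration basis for learning," *J. Mach. Learn. Res.*, vol. 17, 2016.

[9] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," arXiv:2310.00175.

[10] M. Elkin and D. Peleg, "$(1+\epsilon,\beta)$-spanner constructions for general graphs," *SIAM J. Comput.*, vol. 33, 2004.

[11] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *STOC*, 2000.

[12] I. Dinur and T. Kaufman, "Dense locally testable codes cannot have constant rate and distance," arXiv:1012.2738.

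[13] E. Iceland and A. Samorodnitsky, "On coset leader graphs of structured linear codes," arXiv:1802.01184.

[14] V. Guruswami, P. K. Kothari, and P. Manohar, "Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random," in *STOC*, 2022.

[15] P. Erdős, "Graph theory and probability," *Canad. J. Math.*, vol. 11, 1959.

[16] V. Guruswami, P. Manohar, and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of random sparse biregular matrices," in *CCC*, 2022.

## Appendix A: Extension to Algorithms That May Fail

**Theorem 4.** Fix $d\ge2$ and $\rho\in(0,1]$. There is a randomized algorithm that asks $O(S\log\log S)$ priced questions and, for each $g\in[0,1]^V$, meets tolerance $\rho$ with probability at least $1-1/S$.

*Proof.* By [9, Theorem 3.6], every finite subset of $\mathbb R^S$ contains a set $B$ of at most $3S$ vectors such that each member of the subset equals $\sum_{x\in B}c_xx$ with $\sum c_x^2\le1$. Apply this to the vectors $\chi_p$, of which at most $S^d$ are distinct.

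Put $\eta=\rho/\sqrt{2\ln(2S^{d+1})}$. For each $x\in B$, take a grid of spacing $\eta$ with an independent uniform shift. Find the cell containing $h(x)$ by binary search, using $O(\log\log S)$ questions, and estimate $h(x)$ by its midpoint.

The errors are independent and uniform on $[-\eta/2,\eta/2]$. By Hoeffding's inequality, the resulting estimate of a given $h(\chi_p)$ errs by more than $\rho/2$ with probability at most $2\exp(-\rho^2/(2\eta^2))=S^{-d-1}$. A union bound finishes the proof. □

## Appendix B: Proofs

### A. Proofs for Section III

**Proof of Lemma 1.** The question $(p,p_0,t)$ tests whether $h(\chi_p)>t+(p_0)_{num}-p_{num}$. Use binary search on $[-d,d]$ and return the midpoint of the final interval. □

Theorem 1 needs four lemmas. Fix $d\ge3$, and give each attribute $s=\lfloor S/d\rfloor$ values, where $s$ is large. All prices are equal, so we regard a tuple as a set of $d$ values. Put
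$$\Delta=\left(\frac{\log s}{(\log\log s)^3}\right)^{\gamma},\quad \ell=\lceil\log\Delta\rceil,\quad H=\left\lfloor\frac{\log s}{5\log(d\Delta)}\right\rfloor,\quad \alpha=\frac{\Delta^{-1/(d-2)}}{1300\,d}.$$
The *incidence graph* joins each tuple to its $d$ values.

**Lemma 5.** There is a dataset with the following properties.

- (P1) $\Delta s/2\le n\le2\Delta s$, and each value occurs in at most $100d\Delta+1$ tuples.
- (P2) The incidence graph has no cycle of length at most $4H+4$.
- (P3) Each nonempty $U\subseteq V$ with $|U|\le\alpha s$ contains fewer than $(1-2/\ell)|U|$ tuples.

*Proof.* Include each of the $s^d$ possible tuples independently with probability $\Delta/s^{d-1}$. With probability $1-o(1)$, their number lies between $3\Delta s/4$ and $2\Delta s$.

Put $\beta=1-2/\ell$, and consider sets of size $u=ys$ with $0<y\le\alpha$. The expected number of tuples inside one such set is at most $u\Delta y^{d-1}$, and $e\Delta y^{d-1}/\beta<1$. Hence the probability that some such set contains at least $\beta u$ tuples is at most
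$$\left(\frac{ed}{y}\right)^{u}\left(\frac{e\Delta y^{d-1}}{\beta}\right)^{\beta u}\le\left(e^2d\,\Delta\,\alpha^{d-2}\,\alpha^{-2(d-1)/\ell}\right)^u .$$
Here we used $(e/\beta)^\beta\le e$ and $\beta(d-1)-1=d-2-2(d-1)/\ell>0$.

Since $\Delta^{1/\ell}\le2$ and $\ell\to\infty$, we have $\alpha^{-2(d-1)/\ell}\le17$ for large $s$. Also $\Delta\alpha^{d-2}\le1/(1300d)$. The displayed bound is therefore at most $10^{-u}$, and (P3) fails with probability at most $1/9$.

The expected number of incidence cycles of length $2j$ is at most $(ds)^j(\Delta/s)^j=(d\Delta)^j$. Summing over $j\le2H+2$ gives $o(s)$. Delete one tuple from each of these cycles.

Also delete every tuple having a value that lies in more than $100d\Delta$ other sampled tuples. By Markov's inequality, this affects at most $\Delta s/100$ tuples in expectation.

The expected total number of deletions is at most $\Delta s/50$, so it exceeds $\Delta s/4$ with probability at most $2/25$. Deletions preserve (P3). Thus all three properties hold together with positive probability. □

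Fix this dataset. Call $U\subseteq V$ *closed* if it satisfies two conditions.

- (C1) No tuple has exactly one value outside $U$.
- (C2) There are no distinct values $v_1,\dots,v_\ell$ and tuples $p_1,\dots,p_{\ell-1}$ with $p_j\setminus U=\{v_j,v_{j+1}\}$ for all $j$.

**Lemma 6.** If $(\ell+1)|U_0|+\ell\le\alpha s$, then $U_0$ lies in a closed set of size at most $\alpha s$.

*Proof.* The empty set is closed because $d\ge3$. Otherwise start from $U=U_0$. While (C1) or (C2) fails, add the one value or the $\ell$ values that witness the failure. These steps bring at least $1$ and at least $\ell-1$ new tuples inside $U$, respectively. So after $t$ values have been added, $U$ contains at least $(1-1/\ell)t$ tuples.

We claim that $t<\ell|U_0|$ throughout. If this holds before a step, then $|U|\le\alpha s$ after it. For the new $t$, property (P3) gives
$$(1-1/\ell)\,t<(1-2/\ell)(|U_0|+t),$$
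which again implies $t<\ell|U_0|$. The process therefore ends at a closed set of the required size. □

**Lemma 7.** Let $U$ be closed, and let $p^*$ be a tuple disjoint from $U$. There is $\varphi\in[-1,1]^V$ that vanishes on $U$ and satisfies
$$\varphi\cdot\chi_{p^*}=d,\qquad |\varphi\cdot\chi_p|\le2^{-\lfloor H/\ell\rfloor}\quad\text{for all }p\ne p^*.$$

*Proof.* The incidence graph is bipartite, so by (P2) the nodes within distance $2H+2$ of $p^*$ induce a tree. Root it at $p^*$, and set $\varphi=1$ on the values of $p^*$.

Process the tuples at distances $2,4,\dots,2H$ in that order. Suppose that the parent $v$ of such a tuple has $\varphi(v)\ne0$. Then $v\notin U$, so by (C1) the tuple has $m\ge1$ children outside $U$. Assign $-\varphi(v)/m$ to each of them. All values not assigned in this way get $0$.

Every processed tuple has sum $0$, as does every tuple outside the tree. The sum of a tuple at distance $2H+2$ equals $\varphi(v_H)$, where $v_H$ is its parent.

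Suppose that $\varphi(v_H)\neq0$, and let $v_0,\dots,v_H$ be the values on the path from the root. They all lie outside $U$. Each step from $v_{j-1}$ to $v_j$ at least halves $|\varphi|$, unless the connecting tuple $p$ has $p\setminus U=\{v_{j-1},v_j\}$. By (C2), this exception cannot occur $\ell-1$ times in a row. Hence $|\varphi(v_H)|\le2^{-\lfloor H/\ell\rfloor}$. □

Put $b=\lfloor H/\ell\rfloor-5$ and $\varepsilon=2^{-b}/20$. Then $b=\Theta(\log s/(\log\log s)^2)$ and $\varepsilon>2^{-\lfloor H/\ell\rfloor}$. Call a question $(p,q,t)$ *close* if $|g\cdot(\chi_p-\chi_q)-t|\le\varepsilon$, and call $\chi_p-\chi_q$ its *direction*.

**Lemma 8.** Run a deterministic algorithm for at most $T$ questions, with $g$ uniform on $[0.45,0.55]^V$. Let $U_0$ be the union of the supports of the directions of its close questions, and put $r=\lceil(2T+2)/b\rceil$. Then $|U_0|\le2dr$ with probability at least $3/4$.

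*Proof.* First fix $r$ questions with linearly independent directions. Their direction matrix has a nonsingular $r\times r$ submatrix. Its determinant is an integer, so it has absolute value at least $1$.

Condition on the coordinates of $g$ outside this submatrix. The remaining $r$ coordinates have joint density $10^r$. Closeness of all $r$ questions confines them to a set of volume at most $(2\varepsilon)^r$. This event thus has probability at most $(20\varepsilon)^r\le2^{-2T-2}$.

The truncated decision tree has at most $2^T$ root-to-leaf paths, and each path has at most $2^T$ subsets of questions. By a union bound, with probability at least $3/4$ the close directions have rank less than $r$. The set $U_0$ is the union of the supports of any basis chosen among them, and each support has size at most $2d$. □

**Proof of Theorem 1.** Let $T=\lfloor c\Delta s\rfloor$, where $c\le1/8$ is a small positive constant depending on $d$. With $r$ as in Lemma 8,
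$$(\ell+1)\,2dr+\ell=O\!\left(c\,\Delta s\,\frac{(\log\log s)^3}{\log s}+\ell\right)=O\!\left(c\,s\,\Delta^{-1/(d-2)}+\ell\right),$$
because $1-1/\gamma=-1/(d-2)$. Choose $c$ so that this is at most $\alpha s$ for large $s$.

Fix the algorithm's random choices, and take any $g\in[0.45,0.55]^V$ for which $|U_0|\le2dr$. Suppose that the algorithm stops within $T$ questions and returns $\hat p$.

By Lemma 6, $U_0$ lies in a closed set $U$ with $|U|\le\alpha s$. By (P1), the number of tuples that are shown, returned, or meet $U$ is at most
$$2T+1+(100d\Delta+1)\alpha s<\Delta s/2\le n .$$
Let $p^*$ be any other tuple. Take $\varphi$ from Lemma 7, and put $g'=g+0.45\,\varphi\in[0,1]^V$.

Every question asked has the same answer under $g'$ as under $g$.

- For a close question, $\varphi$ vanishes on the support of its direction.
- For any other question, neither tuple is $p^*$. The utility difference changes by at most $0.9\cdot2^{-\lfloor H/\ell\rfloor}<\varepsilon$, which cannot change the answer.

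The algorithm therefore returns $\hat p$ under $g'$ as well. However,
$$g'\cdot\chi_{p^*}-g'\cdot\chi_{\hat p}\ge0.9d-(0.55d+\varepsilon)\ge1.05-\varepsilon>1,$$
contradicting its correctness.

By Lemma 8, for every fixing of its random choices, the algorithm asks more than $T$ questions with probability at least $3/4$ over $g$. Averaging over those choices, some $g$ has expected cost at least $3T/4=\Omega(n)$. □

### B. Proofs for Section IV

**Proof of Lemma 2.** The closed neighborhoods in $G_i$ of the vertices of $V_{i+1}$ are disjoint and have at least 10 vertices each. Hence $|V_{i+1}|\le|V_i|/10$. A non-busy vertex accounts for at most eight marked edges, and a busy vertex for at most two. Each new route joins at most five old routes.

The last claim is immediate for marked edges. An unmarked edge $uv$ has two busy endpoints, and
$$z_u-z_v=(z_u-z_{c(u)})+(z_{c(u)}-z_{c(v)})+(z_{c(v)}-z_v).$$
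Each outer term is a sum along at most two marked edges. The middle term is zero or corresponds to an edge of $G_{i+1}$. □

**Proof of Theorem 2.** A marked edge of $G_i$ is estimated within $5^i\rho/(16\cdot10^i)=\rho/(16\cdot2^i)$. By Lemma 2, every edge of $G_0$ is estimated within $\sum_{i\ge0}4\rho/(16\cdot2^i)=\rho/2$. By Lemmas 1 and 2, the number of questions is at most
$$\sum_{i\ge0}\frac{8S}{10^i}\cdot5^i\left\lceil\log\frac{32\cdot10^i}{\rho}\right\rceil=O(S\log(2/\rho)).\qquad\square$$

**Proof of Corollary 1.** The upper bound is Theorem 2. For the lower bound, take $n=\lfloor S/2\rfloor$ pairwise disjoint tuples with equal prices, and let $g=0$. If a tuple is neither shown nor returned, raising both its weights to $1$ preserves all answers and makes the output wrong. Thus at least $(n-1)/2$ questions are needed. □

### C. Proofs for Section V

**Proof of Lemma 3.** We use induction on $m$ and, for fixed $m$, on $A$. If all $a_i$ are zero, take $R=\emptyset$ and let $W$ be the span of the sets $X_i$, which has dimension at most $mk$.

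Otherwise, reorder the sets so that $a_1=\max_i a_i\ge1$. Write $a(I)=\sum_{i\in I}a_i$. For each $x\in E$, fix one representation $x=x_1+\dots+x_m$ with $x_i\in X_i$.

*Step 1: frequent patterns.* Consider each $I\subseteq\{1,\dots,m\}$ with $1\in I$ and $2\le|I|\le m-1$. There is no such $I$ when $m=2$. Call a pattern $(x_i)_{i\in I}$ *frequent* if it occurs in more than $N/(kK^{a(I)+3})$ members of $E$. There are at most $kK^{a(I)+3}$ frequent patterns on $I$.

Let $E_I$ consist of the members with such a pattern. Replace the sets $X_i$, $i\in I$, by the single set of sums of frequent patterns, and give this set exponent $a(I)+3$. Then $E_I$ lies in a sum of $m'$ sets, where $2\le m'\le m-1$.

Condition (1) holds for the new instance. If the omitted set is an unmerged one, the sum of exponents grows by $3$, while $3m'\le3m-3$. If the omitted set is the merged one, the condition follows from the old condition with $j=1$.

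By induction on $m$, the conclusion holds for each $E_I$. Let $E^\circ$ be the set of members lying in no $E_I$.

*Step 2: random sampling.* For $u\in X_1$, let $D_u$ be the number of $x\in E^\circ$ with $x_1=u$. Call $u$ *rare* if $D_u<N/(kK^{a_1+1})$. At most $N/K$ members of $E^\circ$ have a rare first coordinate.

For each $i\ge2$, form $Y_i\subseteq X_i$ by keeping each element with probability $\pi_i$, all choices being independent. We take
$$\pi_2=\frac1{4K},\qquad \pi_i=K^{-a_i}\quad(i\ge3).$$
For non-rare $u$, let $Z_u$ count the $x\in E^\circ$ with $x_1=u$ and $x_i\in Y_i$ for all $i\ge2$.

For nonempty $B\subseteq\{2,\dots,m\}$, put $\pi_B=\prod_{i\in B}\pi_i$. Let $c_B$ be the largest number of members of $E^\circ$ sharing a pattern on $\{1\}\cup B$. Group the pairs in the variance of $Z_u$ by the set $B$ of coordinates $i\ge2$ on which they agree. Pairs that agree on none are independent, so Chebyshev's inequality gives
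$$\Pr[Z_u=0]\le\frac{\operatorname{Var}Z_u}{(\mathbb E Z_u)^2}\le\sum_{B}\frac{c_B}{D_u\,\pi_B}.$$

We have $1/\pi_B\le4K^{1+a(B\setminus\{2\})}$. If $B\ne\{2,\dots,m\}$, Step 1 gives $c_B\le N/(kK^{a_1+a(B)+3})$, so the term for $B$ is at most $4/K$. If $B=\{2,\dots,m\}$, then $c_B\le1$, and (1) with $j=2$ bounds the term by
$$\frac{4kK^{2+\sum_{i\ne2}a_i}}{N}\le\frac4K .$$
Hence $\Pr[Z_u=0]\le2^{m+1}/K$.

By Markov's inequality, each of the following fails with probability at most $1/4$, so we can fix a sample satisfying all three.

- $|Y_2|\le kK^{a_1-1}$. This uses $a_2\le a_1$.
- $\sum_{i\ge3}|Y_i|\le4mk$.
- At most $2^{m+3}N/K$ members of $E^\circ$ have a non-rare first coordinate $u$ with $Z_u=0$.

Call $u$ *good* if it is non-rare and $Z_u>0$. Put into $R$ all members of $E^\circ$ whose first coordinate is not good. There are at most $(2^{m+3}+1)N/K$ of them.

*Step 3: shrinking the first set.* Let $W_0$ be the span of $Y_3\cup\dots\cup Y_m$. For each good $u$, choose a member $r_u$ counted by $Z_u$, so that
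$$r_u\equiv u+y_u\pmod{W_0}\qquad\text{for some }y_u\in Y_2.$$
Put all $r_u$ into $R$. By (1) with $j=2$, their number is at most $kK^{a_1}\le N/K$.

For each $x\in E^\circ$ whose first coordinate $u$ is good, define
$$x'=-y_u+x_2+\dots+x_m\equiv x-r_u\pmod{W_0}.$$
The set $E'$ of these vectors has size at most $N$ and lies in $(-Y_2)+X_2+\dots+X_m$. This instance admits the exponents $(a_1-1,a_2,\dots,a_m)$, which still satisfy (1). Induction on $A$ gives $R'\subseteq E'$ and $W'$, with constant $C'=C(m,A-1)$.

For each member of $R'$, put one of its preimages $x$ into $R$. Modulo $W_0$, each member of $R'$ is now a difference of two members of $R$. Since $x\equiv r_u+x'$, every $x\in E^\circ$ with a good first coordinate lies in
$$W_0+W'+\Sigma_{2C'+1}(R).$$

Finally, add to $R$ the sets obtained in Step 1, and let $W$ be the sum of $W_0$, $W'$ and the subspaces obtained there. Step 1 has at most $2^m$ instances, each with a constant depending only on $m$ and $A$. All three conclusions therefore hold for a suitable $C(m,A)$. □

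**Proof of Lemma 4.** Apply Lemma 3 with $m=d$, with $X_i$ the set of unit vectors of attribute $i$, and with
$$a_i=a,\qquad N=|E|,\qquad K=\Delta^{1/\lambda},\qquad k=S/K^a .$$
Condition (1) holds because $kK^{3d+(d-1)a}=SK^\lambda=N$.

Let $C_0=C(d,da)$. We obtain $|R|\le C_0S\Delta^{1-1/\lambda}$ and representations $x=\sigma_x+\tau_x$ with $\sigma_x\in\Sigma_{C_0}(R)$. The vectors $\tau_x$ span a space of dimension at most $\min\{C_0k,S\}$.

Among the $\tau_x$, choose a basis of this space with maximum volume. By Cramer's rule, every $\tau_x$ has coefficients in $[-1,1]$ in this basis, since otherwise an exchange would increase the volume [7].

Each basis vector $x-\sigma_x$ is a signed sum of at most $C_0+1$ members of $E$. Let $F$ consist of all these members. Then $|F|\le C_0(C_0+1)S\Delta^{-a/\lambda}$, and each $\tau_x$ is a combination of $F$ with absolute coefficient sum at most $(C_0+1)S$. Take $C=(C_0+1)^2$. □

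**Proof of Theorem 3.** Write $\Delta_j=|E_j|/S$. Whenever $\Delta_j>\Lambda$, Lemma 4 gives
$$\Delta_{j+1}\le C\Delta_j^{1-1/\lambda}\le\Delta_j^{1-1/(2\lambda)}.$$
Since $\Delta_0\le S^d$ and $\Lambda\ge2$, it follows that $J=O(\log\log S)$.

Let $\mathrm{err}_j$ be the largest estimation error on $E_j$. We have $\mathrm{err}_J\le\eta$ and $\mathrm{err}_j\le C\,\mathrm{err}_{j+1}+CS\xi$. Therefore
$$\mathrm{err}_0\le C^J\eta+JC^JS\xi\le\rho/2,$$
which proves correctness.

By Lemma 1, a coarse measurement takes $O(\log\log S)$ questions and a fine measurement takes $O(\log S)$. There are at most $\Lambda S$ coarse measurements and at most $JCS\Lambda^{-a/\lambda}$ fine ones. Since $\Lambda=\Theta((\log S)^\gamma)$, the total is
$$O\!\left(S\log\log S\left[(\log S)^{\gamma}+(\log S)^{1-\gamma a/\lambda}\right]\right).$$
As $a\to\infty$, we have $a/\lambda\to1/(d-2)$, so $1-\gamma a/\lambda\to1-1/(d-1)=\gamma$. Choosing $a$ with $1-\gamma a/\lambda<\gamma+\delta$ completes the proof. □
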